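# A Logarithmic Law for Universal Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal online learning has a recurring pattern. Whether difficulty is measured by the horizon, the gradient variation or the small loss, the regret for curved functions is the logarithm of the regret for convex functions. We show that this is a general law. Take *any* algorithm for online linear optimization. Let $B_T$ be its largest regret per unit diameter on the observed gradients, over all convex domains and time intervals. Using this algorithm as a black box, with one gradient per round and no curvature information, we obtain regret $B_T+1$ for convex functions, $\mathcal O(\frac1\lambda\log B_T)$ for $\lambda$-strongly convex functions, and $\mathcal O(\frac d\alpha\log(B_T+\log T))$ for $\alpha$-exp-concave functions. In general, the last bound uses exponentially many base learners. When the linear bound is Lipschitz in the gradients, $\mathcal O(\log T)$ base learners suffice. The universal gradient-variation and small-loss bounds of Yan et al. [2024] follow in a stronger form. We also prove that the law fails if the linear bound holds only on the original domain.

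## 1 Introduction

In online convex optimization (OCO), a learner plays $T$ rounds on a compact convex set $\mathcal X\subseteq\mathbb R^d$. In round $t$ it picks $x_t\in\mathcal X$, pays $f_t(x_t)$ for an adversarial convex function $f_t$, and sees $g_t=\nabla f_t(x_t)$. It is judged by the regret

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^\star),\qquad x^\star\in\arg\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

The classical rates are $\mathcal O(\sqrt T)$ for convex functions [Zinkevich, 2003], and $\mathcal O(\frac1\lambda\log T)$ and $\mathcal O(\frac d\alpha\log T)$ for strongly convex and exp-concave functions [Hazan et al., 2007].

**Adaptivity to Unknown Curvature.** A *universal* algorithm attains all three rates without being told which case holds [van Erven and Koolen, 2016, Wang et al., 2019]. Yang et al. [2027] recently did so with a single base learner.

**Adaptivity to Easy Data.** For smooth functions, $T$ can be replaced by the gradient variation $V_T=\sum_{t\ge2}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2$ [Chiang et al., 2012]. Following Zhang et al. [2022] and Yan et al. [2023], Yan et al. [2024] obtained $\sqrt{V_T}$, $\log V_T$ and $d\log V_T$ with one algorithm. Yu and Zhao [2026] matched these rates under weaker smoothness.

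Yan et al. [2024] prove triples of the same shape for the small loss and for a model between stochastic and adversarial losses. Each time, the curved rates are logarithms of the convex rate. Yet each rate comes from its own base algorithm and its own calculation. This raises a question.

> *Is the logarithm of a regret bound for linear losses always a regret bound for curved losses?*

**Results.** The answer is yes, provided that the linear bound holds on subdomains and subintervals. The bound can otherwise have any form (Theorem 1).

For strongly convex functions, the reduction is efficient and its guarantee has no further dependence on $d$ or $T$. For exp-concave functions, it has two costs: an additive $\frac d\alpha\log\log T$, and exponentially many base learners. For Lipschitz bounds we remove either cost, though not both at once (Theorem 2).

As consequences, we obtain universal bounds for the gradient variation at the best lag in hindsight (Theorem 3) and for arbitrary or purely directional hints (Theorem 4). The requirement on subdomains cannot be dropped (Theorem 5).

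Table 1: Universal guarantees, up to constants and curvature coefficients. Every method uses one gradient per round. The second row suppresses $\log\log T$ factors, and our rows suppress none. The last column counts base learners.

| Works | Difficulty measure | Strongly convex | Exp-concave | Convex | # Base |
|---|---|---|---|---|---|
| Yang et al. [2027] | horizon | $\log T$ | $d\log T$ | $\sqrt T$ | $1$ |
| Yan et al. [2024], Yu and Zhao [2026] | gradient variation | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | $\log T$ |
| Theorem 1 | any linear bound $B_T$ | $\log B_T$ | $d\log(B_T+\log T)$ | $B_T$ | $T^{\mathcal O(d)}$ |
| Theorem 2(a) | any Lipschitz bound $\bar B_T$ | $\log \bar B_T$ | $d\log(\bar B_T+\log T)$ | $\bar B_T$ | $\log T$ |
| Theorem 2(b) | any Lipschitz bound $\bar B_T$ | $\log \bar B_T$ | $d\log \bar B_T$ | $\bar B_T$ | $T^{\mathcal O(d)}$ |

**Techniques.** There are two ideas. First, the meta learner treats the convex base learner linearly and all others multiplicatively. The convex bound then caps the weights of the others, so it enters their guarantees through a logarithm.

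Second, each curved base learner runs the black box in a small cell around a regularized leader, and restarts when the leader leaves. The cost of a restart is linear in the radius of the cell. The leader's crossing contributes a negative term that is quadratic in the radius. With the right radius these restarts are free, however many there are. Section 4.3 credits the standard tools that we build on.

**Organization.** Section 2 gives the setting. Section 3 presents the reduction. Section 4 gives its consequences and limits, and Section 5 concludes. Proofs omitted from the text are in the appendices.

## 2 Preliminaries

### 2.1 Notations, Assumptions, and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. For a sequence $\mathbf a=(a_1,\dots,a_T)$ of vectors, $\|\mathbf a\|^2=\sum_t\|a_t\|^2$. The observed gradients form the sequence $\mathbf g$. In theorems and proofs, $\mathcal O(\cdot)$ hides only absolute constants.

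**Assumption 1 (Boundedness).** The diameter of $\mathcal X$ is at most $1$, and $\|\nabla f_t(x)\|\le1$ on $\mathcal X$.

General bounds $D$ and $G$ reduce to this case by using the functions $x\mapsto f_t(Dx)/(GD)$. The next assumption is used only in Section 4.1. Elsewhere, $g_t$ may be a subgradient.

**Assumption 2 (Smoothness).** Each $f_t$ is convex and $L$-smooth on $\mathbb R^d$.

**Definition 1.** A function $f$ is $\lambda$-strongly convex if $f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\frac\lambda2\|x-y\|^2$ for all $x,y\in\mathcal X$. It is $\alpha$-exp-concave if this holds with the last term replaced by $-\frac\alpha2\langle\nabla f(x),x-y\rangle^2$.

This is the convention of Yan et al. [2024], and we likewise take $\alpha,\lambda\le1$. To treat both cases together, let $C_t=I$ in the strongly convex case and $C_t=g_tg_t^\top$ in the exp-concave case. Define

$$R(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle,\qquad Q(u)=\sum_{t=1}^T\|x_t-u\|_{C_t}^2 .$$

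With $\gamma$ equal to $\lambda$, $\alpha$ or $0$ according to the case,

$$\mathrm{Reg}_T\le R(x^\star)-\tfrac\gamma2Q(x^\star).\tag{2.1}$$

### 2.2 Linear Learners and Their Bounds

A *linear learner* $\mathcal A$ provides a copy $\mathcal A(K,s)$ for every nonempty compact convex $K\subseteq\mathbb R^d$ and every starting round $s$. In each round $t\ge s$, the copy outputs $y_t\in K$ and then receives a vector $a_t$. Copies may use side information revealed before the round, such as a hint $m_t$. All statements are pathwise, with the realized side information held fixed.

**Definition 2.** The *normalized regret* $B(\mathbf a)$ is the least $B\ge0$ such that every copy $\mathcal A(K,s)$, when fed $a_s,a_{s+1},\dots$, satisfies

$$\sum_{t=s}^e\langle a_t,y_t-v\rangle\le B\cdot\mathrm{diam}(K)\qquad\text{for all }e\le T,\ v\in K.$$

We write $B_T=B(\mathbf g)$.

This places no restriction on $\mathcal A$, since $B_T\le T$ always holds. Our algorithm is not given $B_T$.

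**Definition 3.** For $\kappa\ge1$, a *$\kappa$-Lipschitz bound* for $\mathcal A$ is a function $\bar B\ge B$ with $|\bar B(\mathbf a)-\bar B(\mathbf a')|\le\kappa\|\mathbf a-\mathbf a'\|$ for all $\mathbf a,\mathbf a'\in(\mathbb R^d)^T$. We write $\bar B_T=\bar B(\mathbf g)$.

For example, optimistic gradient descent has the $\frac52$-Lipschitz bound (Lemma 5)

$$\bar B(\mathbf a)=\tfrac52\Big(1+\sum_{t}\|a_t-m_t\|^2\Big)^{1/2}.\tag{2.2}$$

## 3 Our Approach

Section 3.1 describes the algorithm. Sections 3.2 and 3.3 analyze its two layers, and Section 3.4 states the guarantees.

### 3.1 Overall Algorithm

The algorithm is a two-layer ensemble. Base learner $0$ is $\mathcal A(\mathcal X,1)$. Every other base learner $i$ has a rate $\eta_i\le\frac12$ and a prior weight $\pi_i$, with $\sum_{i\ne0}\pi_i\le1$.

> **Algorithm 1**
>
> Set $w_{0,i}=\pi_i$ for $i\neq0$. For $t=1,2,\dots$:
>
> 1. Collect the base decisions $y_{t,i}\in\mathcal X$.
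> 2. Play $x_t=\dfrac{y_{t,0}+\sum_{i\ne0}\eta_iw_{t-1,i}\,y_{t,i}}{1+\sum_{i\ne0}\eta_iw_{t-1,i}}$ and observe $g_t$.
> 3. *Meta update.* With $r_{t,i}=\langle g_t,x_t-y_{t,i}\rangle$, set $w_{t,i}=w_{t-1,i}(1+\eta_ir_{t,i})$ for $i\ne0$.
> 4. *Base update.* Send $(x_t,g_t)$ to all base learners.

**Base Algorithm.** The base learners $i\ne0$ are called *trackers*. A tracker has a rate $\eta$, a guess $b$ of an upper bound on $B_T$, a curvature type, and a compact convex region $Y\subseteq\mathcal X$. Fix $c_0\in Y$ and define

$$q_t(y)=\langle g_t,y-x_t\rangle+2\eta\|y-x_t\|_{C_t}^2,\qquad A_t=I+\sum_{j\le t}C_j,$$

$$\Phi_t(y)=2\eta\|y-c_0\|^2+\sum_{j\le t}q_j(y),\qquad c_t=\arg\min_{y\in Y}\Phi_t(y).$$

We call $c_t$ the *leader*. The tracker works in phases. A phase starting in round $s$ forms the cell

$$K=\big\{y\in Y:\ \eta^2\|y-c_{s-1}\|_{A_{s-1}}^2\le\varepsilon_s\big\}$$

and plays a fresh copy $\mathcal A(K,s)$, fed with the unmodified gradients $g_t$. The phase ends after the first round $e$ in which either

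- $c_e\notin K$ (an *exit*), or
- $A_e\not\preceq2A_{s-1}$ (a *doubling*).

The two types of tracker are configured as follows.

| Type | $C_t$ | Region $Y$ | Tolerance $\varepsilon_s$ |
|---|---|---|---|
| strongly convex | $I$ | $\mathcal X$ | $0$ if $s<64b^2$, and $64b^2/s$ otherwise |
| exp-concave | $g_tg_t^\top$ | a member of $\mathcal Y_b$ | $1/b$ |

To form $\mathcal Y_b$, intersect $\mathcal X$ with the closed balls of radius $1/(4b^2)$ around a maximal $1/(4b^2)$-separated subset of $\mathcal X$. These regions cover $\mathcal X$ and have diameter at most $1/(2b^2)$. By comparing volumes, there are at most $(9b^2)^d$ of them.

**Parameter Pool.** For each $k\ge0$, let $b=2^{2^k}$, and let $\eta$ range over the $2^k$ values $\frac12,\frac14,\dots,\frac1b$. Each pair $(b,\eta)$ has one strongly convex tracker, with prior weight $4^{-k-1}$. It also has one exp-concave tracker for each region in $\mathcal Y_b$, and these share a total weight $4^{-k-1}$ equally. The weights sum to $1$.

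The infinite pool is well defined and does not need $T$. If $T$ is known, the pool can stop at the first $b\ge2+2T$, which leaves $\mathcal O(\log T)$ pairs.

### 3.2 Analysis of the Meta Learner

For a base learner with rate $\eta$, let $h_t(y)=\langle g_t,y-x_t\rangle+\eta\langle g_t,y-x_t\rangle^2$. We say that the learner has *overhead* $\Gamma\ge0$ at $u$ if its decisions satisfy

$$\sum_th_t(y_t)\le\sum_tq_t(u)+\Gamma/\eta .$$

**Lemma 1.** *For every $u\in\mathcal X$, we have $R(u)\le1+B_T$. If base learner $i\neq0$ has overhead $\Gamma$ at $u$, then also*

$$R(u)\le2\eta_iQ(u)+\frac1{\eta_i}\Big(\Gamma+\log\frac{1+B_T}{\pi_i}\Big).$$

*Proof.* The choice of $x_t$ gives $r_{t,0}+\sum_{i\ne0}\eta_iw_{t-1,i}r_{t,i}=0$. Summing over $t$ yields $\sum_tr_{t,0}+\sum_{i\ne0}w_{T,i}\le1$. Base learner $0$ has regret at most $B_T$, so

$$R(u)+\sum_{i\ne0}w_{T,i}\le1+B_T.\tag{3.1}$$

The weights are positive because $|\eta_ir_{t,i}|\le\frac12$. This proves the first claim.

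The second claim is trivial if $R(u)<0$. Otherwise (3.1) gives $w_{T,i}\le1+B_T$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\log\frac{1+B_T}{\pi_i}\ge-\eta_i\sum_th_t(y_{t,i})\ge-\eta_i\sum_tq_t(u)-\Gamma=\eta_iR(u)-2\eta_i^2Q(u)-\Gamma.\qquad\square$$

**Remark 1.** The meta learner uses no optimism, and it adds at most $1$ to the convex bound. It therefore does not need to know why the data are easy. ◁

### 3.3 Analysis of the Restarts

It remains to show that a tracker with $b\ge B_T$ has overhead logarithmic in $b$. Write $\Phi_t^*=\Phi_t(c_t)$ and $\omega_t=\|g_t\|_{A_{t-1}^{-1}}^2$. Define the cost of a phase $[s,e]$ by

$$\mathrm{cost}[s,e]=\eta\Big(\sum_{t=s}^eh_t(y_t)-\Phi_e^*+\Phi_{s-1}^*\Big),$$

where the last phase is cut off at round $T$. We have $\Phi_0^*=0$, and $\Phi_T^*\le2\eta+\sum_tq_t(u)$ for $u\in Y$. Hence, if the phase costs sum to at most $\Gamma'\geq0$, the tracker has overhead $\Gamma'+1$ at every $u\in Y$.

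**Lemma 2.** *Consider a phase $[s,e]$ with cell $K$ and tolerance $\varepsilon$, in which no exit or doubling occurs before round $e$. Suppose that its decisions lie in $K$ and satisfy*

$$\eta\sum_{t=s}^{e-1}\langle g_t,y_t-v\rangle\le\frac\varepsilon4\qquad\text{for all }v\in K.\tag{3.2}$$

*Then*

$$\mathrm{cost}[s,e]\le16\varepsilon\sum_{t=s}^e\omega_t+49\,\omega_e\mathbb 1\{\omega_e>\varepsilon/200\}+\varepsilon\,\mathbb 1\{c_e\in K\}.\tag{3.3}$$

The last term is the price of a restart, and it vanishes after an exit. The other two terms explain the gain over the usual analysis, which pays $\sum_t\omega_t$, of order $\log T$ or $d\log T$. Here a small $\omega_t$ is multiplied by $\varepsilon$, and only the few large values are paid in full.

**Lemma 3.** *Let $b\ge\max\{2,B_T\}$. A strongly convex tracker has overhead $\mathcal O(\log b)$ at every $u\in\mathcal X$. If also $b\ge\log(1+T)$, an exp-concave tracker has overhead $\mathcal O(d\log b)$ at every $u\in Y$.*

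### 3.4 Universal Regret Guarantees

Lemmas 1 and 3 give the main result.

**Theorem 1.** *Under Assumption 1, for every linear learner $\mathcal A$, Algorithm 1 guarantees*

$$\mathrm{Reg}_T\le\begin{cases}B_T+1&\text{for convex functions,}\\[2pt] \mathcal O\big(\frac1\lambda\log(2+B_T)\big)&\text{for $\lambda$-strongly convex functions,}\\[2pt] \mathcal O\big(\frac d\alpha\log(2+B_T+\log T)\big)&\text{for $\alpha$-exp-concave functions.}\end{cases}$$

The first two bounds do not use the exp-concave trackers, so they need only $\mathcal O(\log T)$ base learners. The third uses the cover $\mathcal Y_b$ because an ellipsoidal cell can be long in directions that the gradients have not yet explored.

If $\mathcal A$ has a $\kappa$-Lipschitz bound, we may perturb its inputs. This allows two replacements for the exp-concave trackers of each pair $(b,\eta)$, with the same total prior weight.

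**(a) One preconditioned tracker.** Take $C_t=g_tg_t^\top$, $Y=\mathcal X$, $\varepsilon_s=1/b$ and $M=256b^3$. At the start of a phase, obtain $P$ from $A_{s-1}$ by replacing each eigenvalue $a$ with $\max\{1,\sqrt{M/a}\}$. Feed $Pg_t$ to $\mathcal A(P^{-1}K,s)$, and play $P$ times its output. Besides exits and doublings, end the phase as soon as

$$\sum_{t=s}^e\|(P-I)g_t\|^2>(b/\kappa)^2.\tag{3.4}$$

**(b) One surrogate copy per region.** For each $Y\in\mathcal Y_b$, run $\mathcal A(Y,1)$ without restarts on the inputs $\nabla q_t(y_t)$, with $C_t=g_tg_t^\top$.

**Theorem 2.** *Under Assumption 1, suppose that $\mathcal A$ has a $\kappa$-Lipschitz bound. Both variants keep the first two guarantees of Theorem 1. For $\alpha$-exp-concave functions,*

- *variant (a) has regret $\mathcal O\big(\frac{\kappa^2d}\alpha\log(2+\bar B_T+\log T)\big)$;*
- *variant (b) has regret $\mathcal O\big(\frac d\alpha\log(2+\bar B_T+\kappa)\big)$.*

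If $\bar B_T$ has a known upper bound polynomial in $T$, the pool can again be truncated. Variant (a) then uses $\mathcal O(\log T)$ base learners in total. In each round, each tracker solves one convex quadratic program over $\mathcal X$, makes one step of $\mathcal A$, and does $\mathcal O(d^3)$ further arithmetic.

## 4 Implication, Application, and Discussion

### 4.1 Implication to Gradient Variation at the Best Lag

Let $g_t^\star=\nabla f_t(x^\star)$, with $g_t^\star=0$ for $t\le0$. Define

$$U_T=\min_{p\ge1}\Big\{\sum_{t=1}^T\|g_t^\star-g_{t-p}^\star\|^2+\log(p+1)\Big\}.$$

**Theorem 3.** *Under Assumptions 1 and 2, one algorithm with $\mathcal O(\log T)$ base learners and one gradient per round has regret*

$$\mathcal O\big(\sqrt{U_T}+L\big),\qquad\mathcal O\big(\tfrac1\lambda\log(2+U_T+L)\big),\qquad\mathcal O\big(\tfrac d\alpha\log(2+U_T+L+\log T)\big)$$

*for convex, $\lambda$-strongly convex and $\alpha$-exp-concave functions, respectively.*

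Taking $p=1$ gives $U_T\le V_T+2$. If the functions are nonnegative on $\mathbb R^d$, then $\|g_t^\star\|^2\le2Lf_t(x^\star)$, so $U_T\le8L\sum_tf_t(x^\star)+1$. Theorem 3 therefore contains Theorems 1 and 2 of Yan et al. [2024], and it removes their iterated logarithms in the convex and strongly convex cases.

The gain can be large. Losses with an unknown period $p$ have $U_T=\mathcal O(p)$, while $V_T$ can be of order $T$. The step from $g_t$ to $g_t^\star$ is the Bregman divergence argument of Yan et al. [2024]. Competing with all lags adds $\mathcal O(td)$ time in round $t$.

### 4.2 Application to Arbitrary and Directional Hints

Suppose that a hint $m_t$ with $\|m_t\|\le1$ is revealed before each round. Define

$$E_T=\sum_t\|g_t-m_t\|^2,\qquad\Theta_T=\sum_t\min_{\theta\ge0}\|g_t-\theta m_t\|.$$

Yan et al. [2024, footnote 3] note that optimistic bounds for exp-concave functions were available only with the previous gradient as the hint. The reduction has no such restriction. It also handles $\Theta_T$, which vanishes whenever the hints have the right direction, whatever their length.

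**Theorem 4.** *Under Assumption 1, the guarantees of Theorem 1 can be achieved with $B_T$ replaced by $\frac52\sqrt{1+E_T}$, using $\mathcal O(\log T)$ base learners. They can also be achieved with $B_T$ replaced by $\Theta_T$.*

### 4.3 Discussion on Limits and Earlier Reductions

Gradient descent has $B_T=\mathcal O(\sqrt T)$. By the $\Omega(\log T)$ lower bound of Abernethy et al. [2008], no function growing more slowly than the logarithm can appear in Theorem 1.

Definition 2 asks for a bound on every domain. A bound on $\mathcal X$ alone is not enough.

**Theorem 5.** *There are a compact convex $\mathcal X\subset\mathbb R^2$ and two $1$-strongly convex quadratic functions such that the following hold for sequences formed from these two functions.*

1. *Some linear learner on $\mathcal X$, started in any round, has regret $\mathcal O(\log T)$ on every gradient sequence that can arise.*
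2. *Every algorithm has expected regret $\Omega(\log T)$ on some sequence, even with full information.*

A law based on $\mathcal X$ alone would wrongly predict $\mathcal O(\log\log T)$ here. The example uses the effect of curved boundaries studied by Huang et al. [2017].

Two earlier reductions are closest to ours. Zhang et al. [2022] combine black-box experts, but their method must be supplied with experts that already have the desired curved bounds. Cutkosky and Orabona [2018] start from a linear learner with a specific parameter-free guarantee, and obtain regret polylogarithmic in $T$ for strongly convex functions. To our knowledge, no earlier reduction turns an arbitrary linear bound into its logarithm.

Several ingredients are borrowed.

- Freezing one expert's weight comes from Even-Dar et al. [2008] and Sani et al. [2014].
- The surrogates and the rate-weighted average come from van Erven and Koolen [2016] and Wang et al. [2019].
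- Yang et al. [2027] also obtain a logarithm by bounding a potential with an exponential summand, as in (3.1).
- The leader is that of Follow the Approximate Leader [Hazan et al., 2007].
- Shrinking balls are familiar from stochastic strongly convex optimization [Hazan and Kale, 2014].
- Restarting when a design matrix doubles is familiar from linear bandits [Abbasi-Yadkori et al., 2011].

## 5 Conclusion

A linear regret bound that holds on all domains and intervals yields a universal algorithm whose curved regret is the logarithm of that bound. A new measure of easy data therefore needs to be analyzed only for linear losses. Two questions remain for exp-concave functions and arbitrary linear learners. We do not know whether the additive $\log\log T$ term is necessary, or whether polynomially many copies suffice.

## A Proofs for Section 3

### A.1 Proof of Lemma 2

We use two facts. First, $\Phi_t$ has Hessian $4\eta A_t$ and is minimized over $Y$ at $c_t$, so

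$$\Phi_t(y)\ge\Phi_t^*+2\eta\|y-c_t\|_{A_t}^2\qquad(y\in Y).\tag{A.1}$$

Second, since $(a+a')^2\le2a^2+2a'^2$ and $g_tg_t^\top\preceq C_t$,

$$h_t(y)\le q_t(z)+\langle g_t,y-z\rangle+2\eta\langle g_t,y-z\rangle^2\qquad(y,z\in\mathcal X).\tag{A.2}$$

Write $A=A_{s-1}$, $c=c_{s-1}$, $v=c_{e-1}$, $v'=c_e$ and $\rho=\sqrt\varepsilon/\eta$. No exit or doubling occurs before round $e$, so $v\in K$ and $A\preceq A_{t-1}\preceq2A$ for $s\le t\le e$. Two points of $K$ are within $2\rho$ of each other in the norm $\|\cdot\|_A$. Hence

$$\langle g_t,y_t-v\rangle^2\le\omega_t\|y_t-v\|_{A_{t-1}}^2\le8\rho^2\omega_t\qquad(s\le t\le e).\tag{A.3}$$

**Rounds before the last.** By (A.1),

$$\sum_{t=s}^{e-1}q_t(v)=\Phi_{e-1}^*-\Phi_{s-1}(v)\le\Phi_{e-1}^*-\Phi_{s-1}^*-2\eta\|v-c\|_A^2 .$$

Apply (A.2) with $z=v$, followed by (3.2) and (A.3):

$$\eta\Big(\sum_{t=s}^{e-1}h_t(y_t)-\Phi_{e-1}^*+\Phi_{s-1}^*\Big)\le\frac\varepsilon4+16\varepsilon\sum_{t=s}^{e-1}\omega_t-2\eta^2\|v-c\|_A^2.\tag{A.4}$$

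**The last round.** Let $\delta=\|v'-v\|_{A_{e-1}}$. By (A.1), $q_e(v')\le\Phi_e^*-\Phi_{e-1}^*-2\eta\delta^2$. We have $2\eta|\langle g_e,y_e-v'\rangle|\le1$, so (A.2) and (A.3) give

$$h_e(y_e)-q_e(v')\le2|\langle g_e,y_e-v'\rangle|\le2\rho\sqrt{8\omega_e}+2\delta\sqrt{\omega_e}.$$

By the AM-GM inequality, the right side is at most $\big(\frac{\eta\rho^2}6+\frac{48\omega_e}\eta\big)+\big(\eta\delta^2+\frac{\omega_e}\eta\big)$. Since $\delta\ge\|v'-v\|_A$,

$$\eta\big(h_e(y_e)-\Phi_e^*+\Phi_{e-1}^*\big)\le\frac\varepsilon6+49\omega_e-\eta^2\|v'-v\|_A^2.\tag{A.5}$$

**Combining.** By the triangle and Cauchy–Schwarz inequalities, $2\|v-c\|_A^2+\|v'-v\|_A^2\ge\frac23\|v'-c\|_A^2$. Also, $49\omega_e\le\frac\varepsilon4+49\omega_e\mathbb 1\{\omega_e>\varepsilon/200\}$. Adding (A.4) and (A.5) gives

$$\mathrm{cost}[s,e]\le16\varepsilon\sum_{t=s}^e\omega_t+49\omega_e\mathbb 1\{\omega_e>\varepsilon/200\}+\tfrac23\big(\varepsilon-\eta^2\|v'-c\|_A^2\big).$$

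The last term is at most $\varepsilon$, and it is negative if $v'\notin K$. $\square$

### A.2 Proof of Lemma 3

**Strongly convex tracker.** Let $n=64b^2\ge256$. Here $A_{s-1}=sI$ and $\omega_t\le1/t$. A phase starting at $s$ reaches a doubling in round $2s$, so every phase has $e\le2s$.

If $s<n$, the cell is a single point and (3.2) holds with $\varepsilon=0$. By Lemma 2, such a phase costs at most $49\omega_e$. The final rounds of these phases are distinct and at most $2n$. Their total cost is therefore at most $49(1+\log2n)$.

If $s\ge n$, then $\varepsilon_s=n/s$ and $\mathrm{diam}(K)\le16b/(\eta s)$. The left side of (3.2) is at most $16bB_T/s\le\varepsilon_s/4$, so Lemma 2 applies. We sum the three terms of (3.3) over these phases.

- Within a phase, $\varepsilon_s\le2n/t$. The first terms sum to at most $32n\sum_{t\ge n}t^{-2}\le64$.
- The second terms vanish, because $\omega_e\le1/s\le\varepsilon_s/200$.
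- A phase without an exit is either the last one or has $e=2s$. The starting rounds of such phases at least double, so the third terms sum to at most $2$.

The overhead is $\mathcal O(\log b)$.

**Exp-concave tracker.** Now $\varepsilon=1/b$ and $\mathrm{diam}(K)\le1/(2b^2)$. The left side of (3.2) is at most $\frac12B_T/(2b^2)\le\varepsilon/4$, so Lemma 2 applies. Again we sum the three terms.

- By Lemma 4, the first terms sum to at most $\frac{32d}b\log(1+T)\le32d$.
- Let $J=\{t:\omega_t>1/(200b)\}$ and $z=|J|/d$. Lemma 4 gives $z/(200b)\le2\log(1+z)\le2\sqrt z$, so $z\le(400b)^2$. By Lemma 4 again, the second terms sum to at most $98d\log(1+(400b)^2)$.
- A doubling implies $\det A_e\ge2\det A_{s-1}$, and $\det A_T\le(1+T)^d$. At most $1+d\log_2(1+T)$ phases therefore end without an exit. The third terms sum to $\mathcal O(d)$.

The overhead is $\mathcal O(d\log b)$. $\square$

### A.3 Proof of Theorem 1

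The convex bound follows from Lemma 1 and (2.1).

In the strongly convex case, let $\beta=2+B_T$ and $\nu=1$. In the exp-concave case, let $\beta=2+B_T+\log(1+T)$ and $\nu=d$. Let $b$ be the smallest guess in the pool with $b\ge\beta$, so that $b\le\beta^2$. Choose a power of two $\eta\in(\gamma/8,\gamma/4]$.

If $\eta<1/b$, Lemma 1 gives $\mathrm{Reg}_T\le1+B_T\le b<8/\gamma$, and we are done.

Otherwise $(b,\eta)$ is in the pool. Take a tracker of the correct type for this pair whose region contains $x^\star$. Its prior weight satisfies $\log(1/\pi)=\mathcal O(\nu\log b)$, and its overhead at $x^\star$ is $\mathcal O(\nu\log b)$ by Lemma 3. Since $2\eta\le\gamma/2$, Lemma 1 gives

$$R(x^\star)\le\frac\gamma2Q(x^\star)+\mathcal O\Big(\frac{\nu\log\beta}\gamma\Big).$$

Substituting into (2.1) completes the proof. $\square$

### A.4 Proof of Theorem 2

The convex and strongly convex arguments are unchanged. For the exp-concave case, we bound the overhead of the new base learners. The argument of Appendix A.3 then applies, with $\beta=2+\bar B_T+\log(1+T)$ for (a) and $\beta=2+\bar B_T+\kappa$ for (b). Let $b\ge\beta$.

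**Variant (a): condition (3.2).** Fix a phase $[s,e]$ and let $A=A_{s-1}$. Since $P^{-2}\preceq A/M$,

$$\mathrm{diam}(P^{-1}K)\le\frac{2\sqrt\varepsilon}{\eta\sqrt M}=\frac1{8\eta b^2}.$$

Let $\mathbf a$ be the sequence $\mathbf g$ with $g_t$ replaced by $Pg_t$ for $s\le t<e$. Condition (3.4) fails before round $e$, so $\|\mathbf a-\mathbf g\|\le b/\kappa$. Thus $B(\mathbf a)\le\bar B_T+b\le2b$.

We have $\langle g_t,y_t-v\rangle=\langle Pg_t,P^{-1}y_t-P^{-1}v\rangle$. The left side of (3.2) is therefore at most $\eta\cdot2b/(8\eta b^2)=\varepsilon/4$, and Lemma 2 applies. The sums are bounded as in Appendix A.2, except that each phase ended by (3.4) may add a further $\varepsilon=1/b$.

**Variant (a): the number of additional phases.** Let $\Lambda(A)=\log\det A-\log\det(A+MI)$. For $A\succeq I$, it lies in $[-d\log(1+M),0]$.

For a phase $[s,e]$, let $W$ be the matrix with columns $g_s,\dots,g_e$, so that $A_e=A+WW^\top$. Since $A_{e-1}\preceq2A$, we have $WW^\top\preceq A+I\preceq A+MI$. Hence

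$$Z:=W^\top(A+MI)^{-1}W\preceq I.$$

Put $N=A^{-1}-(A+MI)^{-1}\succeq0$. We use the matrix determinant lemma and the inequality $\det(I+H)\ge1+\mathrm{tr}\,H$ for $H\succeq0$:

$$\begin{aligned}\Lambda(A_e)-\Lambda(A)&=\log\det(I+Z+W^\top NW)-\log\det(I+Z)\\&\ge\log\big(1+\mathrm{tr}[(I+Z)^{-1}W^\top NW]\big)\\&\ge\log\big(1+\tfrac12\mathrm{tr}[W^\top NW]\big).\end{aligned}$$

In particular, no phase decreases $\Lambda$.

For an eigenvalue $a$ of $A$, let $\theta=M/a$. The corresponding eigenvalue of $MN$ is

$$\frac{\theta^2}{1+\theta}\ge(\theta-1)_+\ge(\sqrt\theta-1)_+^2 .$$

So $MN\succeq(P-I)^2$. A phase satisfying (3.4) then has $\mathrm{tr}[W^\top NW]>1/(256\kappa^2b)$, and it increases $\Lambda$ by at least $1/(1024\kappa^2b)$. There are at most $1024\kappa^2bd\log(1+M)$ such phases. The overhead is $\mathcal O(\kappa^2d\log b)$.

**Variant (b).** Take a region $Y$ containing $u$, and put $\sigma=1/(2b^2)\ge\mathrm{diam}(Y)$. Let $r_t=\langle g_t,x_t-y_t\rangle$ and $S=\sum_tr_t^2$. The inputs are $a_t=(1-4\eta r_t)g_t$, so $B(\mathbf a)\le b+4\kappa\eta\sqrt S$. Each $q_t$ is convex, and $h_t(y_t)=q_t(y_t)-\eta r_t^2$. Therefore

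$$\sum_t\big(h_t(y_t)-q_t(u)\big)\le\sigma\big(b+4\kappa\eta\sqrt S\big)-\eta S\le\sigma b+4\eta\kappa^2\sigma^2\le1.$$

The overhead is at most $1$. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 3

**Hints.** Set $g_t=0$ for $t\le0$. Let $m_t$ be the average of the vectors $g_{t-p}$, $p\ge1$, with weights proportional to

$$\frac1{p(p+1)}\exp\Big(-\frac18\sum_{j<t}\|g_j-g_{j-p}\|^2\Big).$$

The map $m\mapsto\exp(-\|g_t-m\|^2/8)$ is concave on the unit ball. By Jensen's inequality, round $t$ multiplies the total weight by at most $\exp(-\|g_t-m_t\|^2/8)$. The total weight starts at $1$, so for every $p$,

$$\sum_t\|g_t-m_t\|^2\le\sum_t\|g_t-g_{t-p}\|^2+16\log(p+1).$$

Run variant (a) with the learner of Lemma 5 and these hints. Fix the lag $p$ that attains $U_T$. With $a_t=0$ for $t\le0$, define

$$\Psi(\mathbf a)=\tfrac52\Big(1+16\log(p+1)+\sum_t\|a_t-a_{t-p}\|^2\Big)^{1/2}.$$

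Then $\Psi$ is $5$-Lipschitz, $B_T\le\bar B_T\le\Psi(\mathbf g)$, and $\Psi(\mathbf g^\star)=\mathcal O(\sqrt{U_T})$.

**Passing to the comparator.** Let

$$S=R(x^\star)-\mathrm{Reg}_T=\sum_t\big(f_t(x^\star)-f_t(x_t)-\langle g_t,x^\star-x_t\rangle\big).$$

For a convex function that is $L$-smooth on $\mathbb R^d$, the $t$-th summand is at least $\|g_t-g_t^\star\|^2/(2L)$ [Nesterov, 2018, Theorem 2.1.5]. Hence

$$\Psi(\mathbf g)\le\Psi(\mathbf g^\star)+5\sqrt{2LS}\le\Psi(\mathbf g^\star)+25L+S/2 .$$

We may assume $\mathrm{Reg}_T\ge0$. Then Lemma 1 gives $S\le R(x^\star)\le1+\Psi(\mathbf g)$, and so

$$\bar B_T\le\Psi(\mathbf g)\le2\Psi(\mathbf g^\star)+50L+1 .$$

Theorem 2 now gives all three bounds. $\square$

### B.2 Proof of Theorem 4

The first claim follows from Theorem 2(a) and Lemma 5.

For the second, let each copy play $y_t\in\arg\min_{y\in K}\langle m_t,y\rangle$. For all $v\in K$ and $\theta\ge0$,

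$$\langle g_t,y_t-v\rangle\le\langle g_t-\theta m_t,y_t-v\rangle\le\mathrm{diam}(K)\,\|g_t-\theta m_t\|.$$

Thus $B_T\le\Theta_T$, and Theorem 1 applies. $\square$

### B.3 Proof of Theorem 5

Let $\mathcal X=\{(v,w):v^2\le w\le1\}$ and

$$f_t(v,w)=w-2z_tv+\tfrac12(v^2+w^2),\qquad z_t\in\{0,1\}.$$

**Linear regret.** Every gradient $(g',g'')$ at a point of $\mathcal X$ has $|g'|\le3$ and $1\le g''\le2$. Since $g''>0$, it suffices to compete with points $(v,v^2)$. On these points the linear loss equals $g'v+g''v^2$. This function is $2$-strongly convex and $7$-Lipschitz on $[-1,1]$. Gradient descent in $v$ therefore has regret $\mathcal O(\log T)$ from any starting round [Hazan et al., 2007].

**Lower bound.** On $\mathcal X$ we have $f_t(v,w)\ge f_t(v,v^2)=\phi(v)-2z_tv$, where $\phi(v)=\frac32v^2+\frac12v^4$. On $[-1,1]$, this function satisfies $3\le\phi''\le9$.

Draw $\theta$ uniformly from $[0,1]$, and then draw the $z_t$ independently from $\mathrm{Bernoulli}(\theta)$. Let $v_\theta\in[0,1]$ solve $\phi'(v_\theta)=2\theta$. Given $\theta$ and the decision $(v_t,w_t)$, the expected excess loss over $(v_\theta,v_\theta^2)$ in round $t$ is at least

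$$\tfrac32(v_t-v_\theta)^2\ge\tfrac2{27}\big(\tfrac12\phi'(v_t)-\theta\big)^2 .$$

Any estimate of $\theta$ from $t-1$ samples has mean squared error at least the expected posterior variance, which is $1/(6(t+1))$. The expected regret is therefore at least $\frac1{81}\sum_{t=1}^T\frac1{t+1}$, and some fixed sequence attains this bound. $\square$

## C Technical Lemmas

Both lemmas are standard. We include the proofs to fix the constants.

**Lemma 4** (cf. Hazan et al., 2007). *If $C_t=g_tg_t^\top$, then $\sum_{t\in J}\omega_t\le2d\log(1+|J|/d)\le2d\log(1+T)$ for every set $J$ of rounds.*

*Proof.* Let $A_t'=I+\sum_{j\in J,\,j\le t}g_jg_j^\top\preceq A_t$. For $t\in J$, put $\omega_t'=g_t^\top(A_{t-1}')^{-1}g_t\in[\omega_t,1]$. Then

$$\omega_t\le2\log(1+\omega_t')=2\log(\det A_t'/\det A_{t-1}').$$

Sum over $J$ and use $\det A_T'\le(\mathrm{tr}A_T'/d)^d\le(1+|J|/d)^d$. $\square$

**Lemma 5** (cf. Chiang et al., 2012; Rakhlin and Sridharan, 2013). *There is a linear learner for which (2.2) is a $\frac52$-Lipschitz bound.*

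*Proof.* The Lipschitz property follows from the triangle inequality. Consider a copy on $K$ with $\Delta=\mathrm{diam}(K)>0$, started in round $s$ from any $\hat y_s\in K$. Let $\delta_t=\|a_t-m_t\|$, $S_t=(1+\sum_{j=s}^t\delta_j^2)^{1/2}$ and $\tau_t=\Delta/S_{t-1}$. With $\Pi_K$ the Euclidean projection, the copy uses

$$y_t=\Pi_K(\hat y_t-\tau_tm_t),\qquad\hat y_{t+1}=\Pi_K(\hat y_t-\tau_ta_t).$$

The optimality conditions of the two projections give, for $v\in K$,

$$\langle a_t,y_t-v\rangle\le\frac{\|\hat y_t-v\|^2-\|\hat y_{t+1}-v\|^2}{2\tau_t}+\delta_t\|y_t-\hat y_{t+1}\|-\frac{\|y_t-\hat y_{t+1}\|^2}{2\tau_t}.$$

The step sizes do not increase, so the first terms sum over $[s,e]$ to at most $\Delta S_e/2$. The last two terms together are at most

$$\Delta\min\Big\{\delta_t,\frac{\delta_t^2}{2S_{t-1}}\Big\}\le\frac{2\Delta\delta_t^2}{2S_{t-1}+\delta_t}\le2\Delta(S_t-S_{t-1}).$$

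The regret on $[s,e]$ is therefore at most $\frac52\Delta S_e\le\Delta\bar B(\mathbf a)$. $\square$
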